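\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S.\arabic{lemma}}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\mk}{\mathcal{K}}
\newcommand{\mn}{\mathcal{N}}
\newcommand{\op}{o_{\mathrm p}}
\newcommand{\Op}{O_{\mathrm p}}
\newcommand{\hp}{p_B^{\mathrm h}}
\newcommand{\za}{z_{1-\alpha/2}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\HF}{H_{0\mathrm F}}
\newcommand{\HN}{H_{0\mathrm N}}

\title{\bf Experimental design can resolve $p$-hacking in regression adjustment if and only if the link is canonical}
\author{Claude}
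\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lu and Ding (2025) showed that stringent rerandomization removes the excess false discoveries produced by searching over covariates in a linear regression. They asked what a design can do about nonlinear specifications, trimming and subgroup analyses. We answer this question for designs based on baseline covariates. For any finite menu of asymptotically linear tests, we find the smallest type I error rate of the hacked test among consistent designs, and we give one design that attains it for all menus. We then classify regression models. Some design resolves covariate-selection $p$-hacking if and only if the link is canonical. For logistic and Poisson regression, rerandomization on covariate means fails and our design succeeds. For probit and every other noncanonical model, the worst-case type I error rate of every design tends to one as the number of covariates grows. Finally, with $n$ units, the number of covariates that a design can protect is $\exp\{\Theta(\sqrt{\log n})\}$ for logistic regression and $\exp\{\Theta(\sqrt{\log n\log\log n})\}$ for Poisson regression.
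\end{abstract}

\section{Introduction}

The analyst of a randomized experiment usually has many defensible tests of the treatment effect. Each may be valid, but reporting the most significant one is not (Simmons et al., 2011). The standard remedy is to restrict the analyst through a pre-analysis plan. Another possibility is to assign treatment so that the search gains nothing.

Lu and Ding (2025) showed that the second possibility is real. Rerandomization discards assignments whose covariate means are imbalanced (Morgan and Rubin, 2012), and it brings differently adjusted least squares estimators close together (Zhao and Ding, 2024). Lu and Ding proved that, as the balance threshold tends to zero, the smallest $p$-value over all subsets of covariates becomes asymptotically valid. Their theory concerns least squares, whereas binary, count and survival outcomes are commonly analyzed with other models. They left nonlinear specifications, trimming and subgroup analyses open, along with the question of whether other designs could handle them.

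We determine how far a design can replace a pre-analysis plan. There are three results. First, Theorem~\ref{thm:floor} gives the smallest type I error rate attainable against a given menu of tests, and a design that attains it without knowing the menu. It implies that subgroup and trimming searches cannot in general be resolved. Second, Theorem~\ref{thm:class}, our main result, divides regression models into three classes. Least squares needs only balance in means. The other canonical models need more, and a suitable design provides it. No design protects a noncanonical model, even with one binary covariate. Third, Theorem~\ref{thm:many} shows that the number of covariates that can be protected in a canonical model is governed by polynomial approximation of the inverse link.

One might expect the dividing line to be collapsibility, since adjusted and unadjusted logistic coefficients differ even under perfect balance (Gail et al., 1984). It is not. Logistic regression is noncollapsible and can be protected. Gamma regression with the log link is collapsible and cannot.

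Earlier work on nonlinear adjustment studies one prespecified analysis at a time. This includes the validity of misspecified regression tests (Gail et al., 1988; Rosenblum and van der Laan, 2009), the role of canonical links in imputation estimators (Guo and Basse, 2023), and limit theory under balanced designs (Ye and Shao, 2020; Wang and Li, 2024). Armstrong (2022) and Bai et al.\ (2023) proved efficiency bounds over broad classes of designs, and the latter showed that fine stratification attains them. Theorem~\ref{thm:floor} applies the same decomposition of an influence function to a whole menu. Cytrynbaum (2026) showed that uniform efficiency over Sobolev classes requires $o(\log n)$ covariates. Theorem~\ref{thm:many} concerns a different criterion, under which imbalances too small to affect a variance can be accumulated by a search. To our knowledge, the classification and the rates below are new.

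\textbf{Notation:} We write $\Phi$ for the standard Gaussian distribution function and $\za=\Phi^{-1}(1-\alpha/2)$, with $\alpha\in(0,1)$. We write $[K]=\{1,\ldots,K\}$ and $\|\cdot\|$ for the Euclidean norm. Scalar functions act on vectors entrywise. The positive constants $c$ and $C$ may change between lines and never depend on $n$ or $K$. Proofs are in the Supplementary Material.

\section{Design-based framework for general regression models}

Unit $i\in[n]$ has covariates $\bs x_i\in\R^K$, potential outcomes $Y_i(1)$ and $Y_i(0)$, treatment $Z_i\in\{0,1\}$ and observed outcome $Y_i=Y_i(Z_i)$. Unless stated otherwise, only the treatments are random. Fix a target proportion $r\in(0,1)$ and put $W_i=Z_i-r$.

A \emph{design} specifies a distribution of $(Z_1,\ldots,Z_n)$ for every covariate matrix. We require only that $\bar Z=n^{-1}\sum_iZ_i\to r$ in probability along every sequence of covariate matrices. This allows stratification, matching, minimization and deterministic optimal allocation. The completely randomized experiment (CRE) treats $\lfloor rn\rfloor$ units chosen at random. Rerandomization (ReM) conditions the CRE on the Mahalanobis distance between the two covariate means being at most a fixed $a>0$.

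A regression model is described by its score $\psi(y,\eta)$, the derivative of the working log-likelihood in the linear predictor $\eta$. The model need not be correct.

\begin{condition}\label{c:score}
(i) For every $y$, the function $\psi(y,\cdot)$ is twice continuously differentiable on $\R$ and has a negative derivative. (ii) For every $\eta$, there are outcome values $y_-$ and $y_+$ with $\psi(y_-,\eta)<0<\psi(y_+,\eta)$.
\end{condition}

Part (i) makes the log-likelihood strictly concave, and part (ii) makes every linear predictor attainable. We call the model \emph{canonical} if
\begin{equation}\label{eq:canonical}
\psi(y,\eta)=g(y)-h(\eta)
\end{equation}
for some functions $g$ and $h$, and \emph{linear} if in addition $h$ is affine. A generalized linear model with mean $\mu(\eta)$ and variance function $V$ has $\psi=w(\eta)\{y-\mu(\eta)\}$, where $w=\mu'/V(\mu)$. It satisfies \eqref{eq:canonical} exactly when $w$ is constant, which is the usual meaning of a canonical link.

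For $\mk\subseteq[K]$, let $\tilde{\bs x}_{i\mk}$ consist of $1$ and the covariates in $\mk$. Fit the model without the treatment by solving $\sum_i\tilde{\bs x}_{i\mk}\psi(Y_i,\bs b^\top\tilde{\bs x}_{i\mk})=\bs0$. Denote the fitted linear predictors by $\hat\eta_i$ and the residuals by $\hat e_i=\psi(Y_i,\hat\eta_i)$. The robust score statistic for the treatment is
\begin{equation}\label{eq:T}
T_\mk=\frac{\sum_iW_i\hat e_i}{(\sum_iW_i^2\hat e_i^2)^{1/2}};
\end{equation}
see Gail et al.\ (1988) and Rosenbaum (2002) for tests of this type. Call the fit \emph{$B$-regular} if it exists, $\max_i|\hat\eta_i|\le B$, and $n^{-1}\sum_i\hat e_i^2\ge1/B$. This excludes separation and nearly perfect fits. The hacked $p$-value is
\[
\hp=\min\big\{2-2\Phi(|T_\mk|):\ \mk\subseteq[K]\text{ has a $B$-regular fit}\big\},
\]
with $\hp=1$ if there is no such fit. Our impossibility results hold all the more if the analyst may also use irregular fits.

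The sharp null hypothesis $\HF$ states that $Y_i(1)=Y_i(0)$ for all $i$. For a canonical model we also consider the weak null hypothesis
\[
\HN:\quad\sum_{i=1}^n\{g(Y_i(1))-g(Y_i(0))\}=0.
\]
When $g(y)=y$, it states that the average treatment effect is zero.

Given $\psi$, $B$ and $K=K_n\geq 1$, a design \emph{resolves $p$-hacking} under a null hypothesis if
\[
\limsup_{n\to\infty}\Prob(\hp\le\alpha)\le\alpha
\]
for every $\alpha$ and every sequence of finite populations that satisfies the hypothesis and has $\sup_{n,i,z}|\psi(Y_i(z),0)|<\infty$. Nothing is assumed about the covariates.

\section{A design removes only the predictable part of $p$-hacking}

\subsection{A polynomial balancing design}

All our positive results use one design, which depends on neither the model nor $B$. Let $k_n$ be the largest integer $k\ge0$ with $\binom{K+k}{k}\le n^{1/8}$. Let $\mathcal V\subseteq\R^n$ consist of the vectors $(p(\bs x_i))_{i=1}^n$, where $p$ is a polynomial of degree at most $k_n$. Its dimension $D$ is at most $n^{1/8}$.

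Choose an $n\times D$ basis matrix $\bs U$ of $\mathcal V$ that has entries in $[-2,2]$ and has $D$ rows forming the identity matrix. To see that one exists, take any basis matrix, multiply it by the inverse of its $D\times D$ submatrix of largest absolute determinant, and apply Cramer's rule. Awerbuch and Kleinberg (2008) compute such a basis in polynomial time. Put
\[
\bs H=\bs U(\bs U^\top\bs U+n^{1/2}\bs I)^{-1}\bs U^\top,\qquad\delta_n=n^{-1/6}.
\]
The \emph{polynomial balancing design} (PB) has three steps.
\begin{enumerate}
\item Draw independent $Z_i^0\sim\mathrm{Bernoulli}(r)$ and set $\varepsilon_i=Z_i^0-r$.
\item Compute $\bs q=r\bs1+(1-\delta_n)(\bs I-\bs H)\bs\varepsilon$ and truncate its entries to $[0,1]$.
\item Given $\bs q$, draw independent $Z_i\sim\mathrm{Bernoulli}(q_i)$.
\end{enumerate}
Thus PB subtracts a ridge fit from the coin flips and rounds at random. It changes only $\Op(n^{5/6})$ of the flips. The connection between balance and ridge regression comes from Harshaw et al.\ (2024). We use this construction because its explicit form gives both a central limit theorem and uniform bounds.

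\subsection{The smallest type I error rate for a menu of tests}

To obtain an exact formula, we temporarily draw the finite population at random.

\begin{condition}\label{c:iid}
$\HF$ holds, $K$ is fixed, and $(\bs x_i,Y_i)$ are independent copies of $(\bs X,Y)$ with $\bs X$ bounded.
\end{condition}

Call a design \emph{consistent} if $n^{-1}\sum_iW_if(\bs x_i)=\op(1)$ for every bounded measurable $f$. Without this property, the difference in means is inconsistent for some outcome. Define
\[
S_n(\phi)=\{nr(1-r)\}^{-1/2}\sum_{i=1}^nW_i\phi(\bs x_i,Y_i).
\]
Consider a menu of statistics $T_1,\ldots,T_M$ that, under the design in use, satisfy
\begin{equation}\label{eq:linear}
T_m=\{1+\op(1)\}S_n(\phi_m)+\op(1),\qquad\E\phi_m=0,\quad\E\phi_m^2=1.
\end{equation}
Under standard regularity conditions, Lemma~\ref{lem:expand} verifies \eqref{eq:linear} for every consistent design. It covers score statistics and Wald statistics with sandwich standard errors, computed on the full sample or on a subsample. In each case $\phi_m$ is the standardized limiting residual.

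Put $\phi_m^\perp=\phi_m-\E(\phi_m\mid\bs X)$. Let $(\mn_m)_{m=1}^M$ be centered Gaussian with the covariance matrix of $(\phi_m^\perp)_{m=1}^M$, and define
\[
\alpha^*=\Prob\Big(\max_m|\mn_m|\ge\za\Big).
\]

\begin{theorem}\label{thm:floor}
Assume Condition~\ref{c:iid} and \eqref{eq:linear}.
\begin{itemize}
\item[(i)] Under every consistent design, $\liminf_n\Prob(\max_m|T_m|\ge\za)\ge\alpha^*$.
\item[(ii)] PB is consistent, and under PB this probability converges to $\alpha^*$.
\item[(iii)] If all $\phi_m^\perp$ are multiples of one function, then $\alpha^*\le\alpha$. If they are not, and $\E(\phi_m\mid\bs X)=0$ for at least one $m$, then $\alpha^*>\alpha$.
\end{itemize}
\end{theorem}

The design is chosen before the outcomes are seen, so it controls only $S_n\{\E(\phi_m\mid\bs X)\}$. Theorem~\ref{thm:floor} says that the best use of this control is to make these terms vanish, and that one design does so for every menu. The remaining disagreement among the tests is beyond its reach. The next corollary applies this to three common searches.

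\begin{corollary}\label{cor:menus}
In the setting of Theorem~\ref{thm:floor}, let $Y$ be bounded with $\var(Y\mid\bs X)>0$ almost surely. Then $\alpha^*>\alpha$ if the menu contains any of the following pairs:
\begin{itemize}
\item[(i)] a generalized linear model with $\E(Y\mid\bs X)=\mu(\eta(\bs X))$ and nonconstant $w(\eta(\bs X))$, and the same model without covariates;
\item[(ii)] a correctly specified least squares regression, and the two-sample $t$-test on a subgroup $\{\bs X\in A\}$ with $0<\Prob(\bs X\in A)<1$;
\item[(iii)] a correctly specified least squares regression, and the two-sample $t$-test after trimming to $\{Y\in A\}$, where with positive probability the law of $Y$ given $\bs X$ is nondegenerate on both $A$ and its complement.
\end{itemize}
\end{corollary}

If $Y$ is independent of $\bs X$, all these subgroup and trimmed tests have $\phi_m^\perp=\phi_m$. No consistent design then improves on the CRE at all.

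\section{A design resolves $p$-hacking only for canonical models}

We return to fixed finite populations, arbitrary designs and the search over covariates.

\begin{theorem}\label{thm:class}
Assume Condition~\ref{c:score} and let $K$ be fixed.
\begin{itemize}
\item[(i)] If the model is canonical, PB resolves $p$-hacking under $\HN$ for every $B$.
\item[(ii)] If the model is canonical but not linear, then \eqref{eq:fail} below holds for ReM with every threshold $a>0$.
\item[(iii)] If the model is not canonical, then \eqref{eq:fail} holds for every design.
\end{itemize}
The claim in (ii) and (iii) is that some sequence of finite populations satisfying $\HF$, with outcomes in a fixed finite set, has for all $B\ge B_0$
\begin{equation}\label{eq:fail}
\liminf_{n\to\infty}\Prob(\hp\le\alpha)\ge
\begin{cases}
\alpha+c,&K=1,\\
1-(C\za^2/K)^{K/4},&K\text{ even}.
\end{cases}
\end{equation}
Here $B_0$ and $C$ depend only on $\psi$, and $c>0$ depends only on $\psi$ and $\alpha$.
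\end{theorem}

The bounds in (iii) persist when further covariates are appended. Hence, for any fixed $K\ge1$, a design that resolves $p$-hacking under $\HF$ for every $B$ exists if and only if the model is canonical. Part (ii) shows that the conclusion of Lu and Ding (2025) for ReM is special to linear models, since \eqref{eq:fail} does not improve as $a\to0$.

The failure is severe. By \eqref{eq:fail}, a critical value that protects a noncanonical model must be of order at least $K^{1/2}$, whatever the design. This is also the order of the Bonferroni correction for $2^K$ tests, and of the worst-case post-selection constant of Berk et al.\ (2013). In a canonical model under PB, the critical value stays at $\za$.

The reason is as follows. In a canonical model, changing the covariates changes the residual by a function of the covariates alone, which a design can balance. In a noncanonical model, it also changes the weight given to each unit's unpredictable outcome.

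Gamma regression, with $\psi=ye^{-\eta}-1$, makes this explicit. Let the $X_j$ be independent random signs and $Y=\xi\exp(\bs\beta^\top\bs X)$, where $\xi>0$ is bounded, independent of $\bs X$, and has mean $1$ and variance $\sigma^2$. The limiting residual for $\mk$ is $\xi v_\mk-1$, where $v_\mk=\prod_{j\notin\mk}(1+X_j\tanh\beta_j)$. Two residuals differ by $\xi(v_\mk-v_{\mk'})$, whose unpredictable part is $(\xi-1)(v_\mk-v_{\mk'})$. So a fraction $\sigma^2/(1+\sigma^2)$ of the variance of their difference survives the best design.

The Cox model has a nuisance baseline hazard and lies outside Condition~\ref{c:score}, but the same obstruction applies to it.

\begin{proposition}\label{prop:cox}
Let the menu consist of the statistics \eqref{eq:T}, for all $\mk\subseteq[K]$, computed from the martingale residuals of the Cox model with Breslow's treatment of ties. There are finitely supported distributions with $\alpha^*>\alpha$ for $K=1$, and with $\alpha^*\ge1-(C\za^2/K)^{K/4}$ for even $K$.
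\end{proposition}

\section{Extension to a growing number of covariates}

For a canonical model, it remains to ask how many covariates a design can protect. Define the error of best polynomial approximation of the inverse link,
\[
\rho_k(A)=\min_{\deg p\le k}\ \max_{|\eta|\le A}|h(\eta)-p(\eta)|.
\]

\begin{theorem}\label{thm:many}
Assume Condition~\ref{c:score} and \eqref{eq:canonical}, and let $K=K_n$ satisfy $K+1\le n^{1/8}$.
\begin{itemize}
\item[(i)] If $K(\log n)\rho_{k_n}(B)^2\to0$, then PB resolves $p$-hacking under $\HN$. This remains true if the analyst may choose any coefficient vector that gives a $B$-regular fit, and may choose among finitely many functions $h$ satisfying these assumptions with the same $g$.
\item[(ii)] Let $k=\lceil48\log n/\log K\rceil$ and suppose that $K^{1/4}4^{-k}\rho_k(A)\to\infty$ for some $A>0$. Then there are covariate matrices and a constant $B_0=B_0(\psi,A)$ with the following property. For every design and every $\alpha$, some two-valued outcomes satisfying $\HF$ have $\Prob(\hp\le\alpha)\to1$ for all $B\ge B_0$.
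\end{itemize}
\end{theorem}

Part (i) covers penalized fits and the choice among linear, logistic and Poisson specifications. It also suggests a repair for probit regression. The analyst may fit the probit model, but should use the raw residuals $Y_i-\Phi(\hat\eta_i)$ in \eqref{eq:T}.

Both parts reflect that $n$ units can balance polynomials of degree about $\log n/\log K$. The higher-degree part of $h$ is left imbalanced. It is tiny for any single fit, but an analyst can align the signs of many such terms. The two bounds match up to constants in $\log K$ for the standard models.

\begin{corollary}\label{cor:rates}
Let $\kappa_n=(\log n)^{1/2}$ for logistic regression and $\kappa_n=(\log n\log\log n)^{1/2}$ for Poisson regression. For every sufficiently large $B$, there are constants $c$ and $C$ such that:
\begin{itemize}
\item[(i)] if $\log K\le c\kappa_n$, then PB resolves $p$-hacking under $\HN$;
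\item[(ii)] if $\log K\ge C\kappa_n$, then every design has worst-case type I error rate tending to one under $\HF$.
\end{itemize}
For a general canonical model satisfying Condition~\ref{c:score}, $p$-hacking can be resolved for every $B$ with $K=\lfloor n^{c}\rfloor$, for some $c>0$, if and only if $h$ is a polynomial.
\end{corollary}

Equivalently, protecting a search over $K$ covariates in logistic regression takes $K^{\Theta(\log K)}$ units. The lower bound holds even if the designer has unlimited computing power. Table~\ref{tab:summary} collects the results.

\begin{table}[ht]
\centering\small
\caption{Worst-case protection against covariate selection. The entry for least squares under ReM is due to Lu and Ding (2025), for Wald statistics.}
\label{tab:summary}
\begin{tabular}{@{}p{0.29\textwidth}lll@{}}
\toprule
Model&ReM, $a\to0$&Best design&Covariates protected\\
\midrule
Least squares&resolves&resolves&at least a power of $n$\\
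Poisson&fails&resolves&$\exp\{\Theta(\sqrt{\log n\log\log n})\}$\\
Logistic&fails&resolves&$\exp\{\Theta(\sqrt{\log n})\}$\\
Probit; gamma or negative binomial with log link&fails&fails&none\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}

The results indicate which parts of a pre-analysis plan a design can replace. With few enough covariates, it can replace the choice of covariates, the fitting method and the choice among canonical models for a fixed outcome. It cannot in general replace the choice of subgroup, the trimming rule, or the covariates of a noncanonical model.

The theory has limitations. It is asymptotic, and the exponents in PB were chosen for short proofs; they would need tuning at realistic sample sizes. The results under the weak null hypothesis, for growing $K$, or for inconsistent designs are proved for score statistics. Wald statistics are covered under Condition~\ref{c:iid} for consistent designs. Finally, our designs do not use outcomes. A response-adaptive design could create imbalance on purpose to offset observed noise, and our lower bounds do not apply to it.

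\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proc. Amer. Math. Soc.} 6, 170--176.

Armstrong, T. B. (2022). Asymptotic efficiency bounds for a class of experimental designs. arXiv:2205.02726.

Awerbuch, B. and Kleinberg, R. (2008). Online linear optimization and adaptive routing. \emph{J. Comput. System Sci.} 74, 97--114.

Bai, Y., Liu, J., Shaikh, A. M. and Tabord-Meehan, M. (2023). On the efficiency of finely stratified experiments. arXiv:2307.15181.

Beck, J. and Fiala, T. (1981). ``Integer-making'' theorems. \emph{Discrete Appl. Math.} 3, 1--8.

Berk, R., Brown, L., Buja, A., Zhang, K. and Zhao, L. (2013). Valid post-selection inference. \emph{Ann. Statist.} 41, 802--837.

Cytrynbaum, M. (2026). The limits of experimental design: covariate balance beyond low dimension. arXiv:2608.18057.

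DeVore, R. A. and Lorentz, G. G. (1993). \emph{Constructive Approximation}. Springer.

Gail, M. H., Tan, W. Y. and Piantadosi, S. (1988). Tests for no treatment effect in randomized clinical trials. \emph{Biometrika} 75, 57--64.

Gail, M. H., Wieand, S. and Piantadosi, S. (1984). Biased estimates of treatment effect in randomized experiments with nonlinear regressions and omitted covariates. \emph{Biometrika} 71, 431--444.

Guo, K. and Basse, G. (2023). The generalized Oaxaca--Blinder estimator. \emph{J. Amer. Statist. Assoc.} 118, 524--536.

Harshaw, C., S\"avje, F., Spielman, D. A. and Zhang, P. (2024). Balancing covariates in randomized experiments with the Gram--Schmidt walk design. \emph{J. Amer. Statist. Assoc.} 119, 2934--2946.

Li, X., Ding, P. and Rubin, D. B. (2018). Asymptotic theory of rerandomization in treatment--control experiments. \emph{Proc. Natl. Acad. Sci.} 115, 9157--9162.

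Lu, X. and Ding, P. (2025). Rerandomization for covariate balance mitigates $p$-hacking caused by strategically selecting covariates in regression adjustment. arXiv:2505.01137.

Morgan, K. L. and Rubin, D. B. (2012). Rerandomization to improve covariate balance in experiments. \emph{Ann. Statist.} 40, 1263--1282.

Rosenbaum, P. R. (2002). Covariance adjustment in randomized experiments and observational studies. \emph{Statist. Sci.} 17, 286--327.

Rosenblum, M. and van der Laan, M. J. (2009). Using regression models to analyze randomized trials: asymptotically valid hypothesis tests despite incorrectly specified models. \emph{Biometrics} 65, 937--945.

Sendov, B. (1987). On the theorem and constants of H. Whitney. \emph{Constr. Approx.} 3, 1--11.

Simmons, J. P., Nelson, L. D. and Simonsohn, U. (2011). False-positive psychology. \emph{Psychol. Sci.} 22, 1359--1366.

Wang, B. and Li, F. (2024). Asymptotic inference with flexible covariate adjustment under rerandomization and stratified rerandomization. arXiv:2406.02834.

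Ye, T. and Shao, J. (2020). Robust tests for treatment effect in survival analysis under covariate-adaptive randomization. \emph{J. R. Stat. Soc. B} 82, 1301--1323.

Yehudai, G. and Shamir, O. (2019). On the power and limitations of random features for understanding neural networks. \emph{Adv. Neural Inf. Process. Syst.} 32.

Zhao, A. and Ding, P. (2024). No star is good news: a unified look at rerandomization based on $p$-values from covariate balance tests. \emph{J. Econometrics} 241, 105724.

\endgroup

\clearpage
\appendix
\numberwithin{equation}{section}
\centerline{\Large\bf SUPPLEMENTARY MATERIAL}
\medskip

Section~\ref{s:lemmas} establishes the properties of PB and the expansion \eqref{eq:linear}. Section~\ref{s:floor} proves Theorem~\ref{thm:floor} and Corollary~\ref{cor:menus}. Section~\ref{s:fail} proves Theorem~\ref{thm:class} (ii)--(iii) and Proposition~\ref{prop:cox}. Section~\ref{s:many} proves Theorem~\ref{thm:many}, and deduces Theorem~\ref{thm:class} (i) and Corollary~\ref{cor:rates}.

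\section{Preliminary lemmas}\label{s:lemmas}

Besides elementary probability inequalities, we use the following published results.
\begin{itemize}
\item Anderson (1955): if $\bs\mn$ is centered Gaussian, then $\Prob(\|\bs\mn+\bs v\|_\infty\le t)\le\Prob(\|\bs\mn\|_\infty\le t)$ for every fixed $\bs v$ and $t$.
\item The theorems of Jackson and Bernstein (DeVore and Lorentz, 1993, Chapter 7): $\rho_k(A)=O(1/k)$ if $h$ is Lipschitz on $[-A,A]$, and $\rho_k(A)=O(e^{-ck})$ if $h$ is analytic in a neighborhood of $[-A,A]$.
\item Whitney's inequality with the constant of Sendov (1987): for continuous $h$, $\rho_{k-1}(A)$ is at most $6$ times the maximum of $|\sum_{j=0}^k(-1)^j\binom kjh(\eta+ju)|$ over $\eta,\eta+ku\in[-A,A]$.
\end{itemize}

\begin{lemma}\label{lem:design}
The following hold for PB, uniformly over covariate matrices.
\begin{itemize}
\item[(i)] $\bs0\preceq\bs H\preceq\bs I$, each row of $\bs H$ has squared norm at most $4n^{-3/8}$, and $\|(\bs I-\bs H)\bs v\|\le n^{5/16}\|\bs v\|_\infty$ for $\bs v\in\mathcal V$.
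\item[(ii)] The event $\mathcal E=\{\|\bs H\bs\varepsilon\|_\infty\le r(1-r)\delta_n\}$ has probability tending to one. On $\mathcal E$, we have $\Prob(Z_i\ne Z_i^0\mid\bs\varepsilon)\le2\delta_n$ and
\begin{equation}\label{eq:rep}
\bs W=(1-\delta_n)(\bs I-\bs H)\bs\varepsilon+\bs\zeta,
\end{equation}
where, given $\bs\varepsilon$, the $\zeta_i$ are independent and centered, with $|\zeta_i|\le1$ and variance at most $2\delta_n$.
\end{itemize}
\end{lemma}

\begin{proof}
The eigenvalues of $\bs H$ lie in $[0,1]$, so $(\bs H^2)_{ii}\le H_{ii}\le4Dn^{-1/2}\le4n^{-3/8}$. A singular value $s$ of $\bs U$ gives the singular value $n^{1/2}s/(s^2+n^{1/2})\le n^{1/4}$ of $(\bs I-\bs H)\bs U$. If $\bs v=\bs U\bs c$, the entries of $\bs c$ are entries of $\bs v$, so $\|\bs c\|\le n^{1/16}\|\bs v\|_\infty$. This proves (i).

Hoeffding's inequality gives $\Prob(\mathcal E^c)\le2n\exp(-cn^{1/24})$. Before truncation,
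\[
q_i-Z_i^0=-\delta_n\varepsilon_i-(1-\delta_n)(\bs H\bs\varepsilon)_i.
\]
The first term points into $[0,1]$ and has size between $r(1-r)\delta_n$ and $\delta_n$. On $\mathcal E$, for large $n$, there is therefore no truncation and $|q_i-Z_i^0|\le2\delta_n$. Take $\zeta_i=Z_i-q_i$.
\end{proof}

\begin{lemma}\label{lem:expand}
Assume Condition~\ref{c:iid} and a consistent design. Let $e(\bs x,y;\bs b)$ and its first two derivatives in $\bs b$ be bounded on the support of $(\bs X,Y)$, for $\bs b$ near $\bs b^*$. Suppose that $e=e(\bs X,Y;\bs b^*)$ has mean zero and positive variance, and that $\hat{\bs b}-\bs b^*=\Op(n^{-1/2})$.
\begin{itemize}
\item[(i)] The statistic \eqref{eq:T} with $\hat e_i=e(\bs x_i,Y_i;\hat{\bs b})$ satisfies \eqref{eq:linear} with $\phi=e/(\E e^2)^{1/2}$.
\item[(ii)] Suppose also that $e(\bs x,y;\bs b)=1_A(\bs x,y)\psi(y,\bs b^\top\tilde{\bs x}_\mk)$, that Condition~\ref{c:score} holds, that $\E(\tilde{\bs X}_\mk e)=\bs0$, and that $\E(1_A\tilde{\bs X}_\mk\tilde{\bs X}_\mk^\top)$ is nonsingular. Then the sandwich Wald statistic for the treatment, in the regression on $(\tilde{\bs x}_{i\mk},Z_i)$ within the subsample $A$, has the same expansion.
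\end{itemize}
\end{lemma}

\begin{proof}
For every integrable $f$,
\begin{equation}\label{eq:lln}
n^{-1}\sum_iW_if(\bs x_i,Y_i)=\op(1),\qquad n^{-1}\sum_iW_i^2f(\bs x_i,Y_i)=r(1-r)\E f+\op(1).
\end{equation}
For bounded $f$, the first claim follows by applying consistency to $\E(f\mid\bs X)$ and the conditional Chebyshev inequality to the remainder. Truncation extends it to integrable $f$. The second follows from $W_i^2=r(1-r)+(1-2r)W_i$.

Write $e_i=e(\bs x_i,Y_i;\bs b^*)$. Taylor expansion and \eqref{eq:lln} give
\[
\sum_iW_i(\hat e_i-e_i)=\op(n)\Op(n^{-1/2})+\Op(1)=\op(n^{1/2}).
\]
Also $n^{-1}\sum_iW_i^2\hat e_i^2=r(1-r)\E e^2+\op(1)$. This proves (i).

For (ii), replace the regressor $Z_i$ by $W_i$, which changes neither its coefficient $\hat\gamma$ nor its standard error. The averaged estimating function is the gradient of a concave function. At $(\bs b^*,0)$, its two blocks are $\Op(n^{-1/2})$ and $n^{-1}\sum_iW_ie_i=\op(1)$. Put $e'=1_A\partial_\eta\psi$, evaluated at $\bs b^*$. By \eqref{eq:lln}, its Jacobian converges, uniformly on shrinking neighborhoods, to the negative definite block diagonal matrix with blocks $\E(e'\tilde{\bs X}_\mk\tilde{\bs X}_\mk^\top)$ and $r(1-r)\E e'$. So the root is consistent, and
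\[
\hat\gamma=\{1+\op(1)\}\frac{n^{-1}\sum_iW_ie_i}{r(1-r)|\E e'|}+\op(n^{-1/2}).
\]
By \eqref{eq:lln}, $n$ times the sandwich variance converges to $\E e^2/\{r(1-r)(\E e')^2\}$.
\end{proof}

\section{Proofs for general menus}\label{s:floor}

\begin{proof}[Proof of Theorem~\ref{thm:floor}]
(i) Let $\mathcal G_n$ be generated by all covariates and treatments, and write $\bs\phi=(\phi_m)_{m=1}^M$. Given $\mathcal G_n$, the vector $S_n(\bs\phi^\perp)$ is a sum of independent centered terms. By \eqref{eq:lln}, its conditional covariance converges in probability to $\cov(\bs\phi^\perp)$. The conditional Lindeberg sums have expectations tending to zero, because $|W_i|\le1$ and $\E\|\bs\phi^\perp\|^2<\infty$. So the L\'evy--Prokhorov distance between its conditional law and the law of $\bs\mn$ is $\op(1)$.

The vector $\bs v_n=S_n(\bs\phi)-S_n(\bs\phi^\perp)$ is $\mathcal G_n$-measurable. For any $t>0$, \eqref{eq:linear} and Anderson's inequality give
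\begin{align*}
\Prob(\max_m|T_m|<\za\mid\mathcal G_n)
&\le\Prob(\|S_n(\bs\phi^\perp)+\bs v_n\|_\infty\le\za+t\mid\mathcal G_n)+\op(1)\\
&\le\Prob(\|\bs\mn\|_\infty\le\za+2t)+\op(1).
\end{align*}
Since $\|\bs\mn\|_\infty$ has no atom at $\za$, we obtain
\begin{equation}\label{eq:cond}
\Prob(\max_m|T_m|\ge\za\mid\mathcal G_n)\ge\alpha^*-\op(1).
\end{equation}
Taking expectations proves (i).

(ii) By \eqref{eq:rep}, $\E\{S_n(u)^21_{\mathcal E}\}\le C\E u(\bs X)^2$ for every square integrable function $u$ of $\bs X$. A fixed polynomial $p$ has degree at most $k_n$ for large $n$, so Lemma~\ref{lem:design} gives $\E\{S_n(p)^21_{\mathcal E}\}=O(n^{-3/8}+\delta_n)$. Polynomials are dense in $L^2$ because $\bs X$ is bounded. Hence $S_n(u)=\op(1)$ for every such $u$. Thus PB is consistent and $\bs v_n=\op(1)$, so $(T_m)_{m=1}^M$ converges in distribution to $\bs\mn$.

(iii) In the first case, $\max_m|\mn_m|$ is the absolute value of a centered Gaussian variable with variance at most one. In the second, some $\mn_m$ is standard Gaussian and some pair $(\mn_m,\mn_{m'})$ has a positive density on $\R^2$. Then $\alpha^*\ge\alpha+\Prob(|\mn_m|<\za\le|\mn_{m'}|)>\alpha$.
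\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:menus}]
In each pair the first test has $\E(\phi\mid\bs X)=0$, so it suffices to rule out proportionality. Put $Y^\perp=Y-\E(Y\mid\bs X)$. Up to nonzero constants, the two functions $\phi^\perp$ are $w(\eta(\bs X))Y^\perp$ and $Y^\perp$ in (i), and $Y^\perp$ and $1_A(\bs X)Y^\perp$ in (ii). Neither pair is proportional. In (iii), proportionality would make $1_A(Y)\{Y-\E(Y\mid Y\in A)\}-\lambda Y$ a function of $\bs X$ for some $\lambda$. Varying $Y$ within $A$ forces $\lambda=1$, and varying it outside $A$ forces $\lambda=0$.
\end{proof}

\section{Proofs of the impossibility results for fixed $K$}\label{s:fail}

We draw the population from a finitely supported distribution, as in Condition~\ref{c:iid}. For each $n$, some realization has a design-based rejection probability at least as large as the average. So a lower bound on the average proves \eqref{eq:fail}. Under $\HF$ the fits do not depend on the treatments. Each fit used below has a smooth, strictly concave population objective with a finite maximizer. It is therefore root-$n$ consistent, and Lemma~\ref{lem:expand} applies.

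For $K=2L$ and $\bs s\in\{-1,1\}^L$, the \emph{paired specification} $\bs s$ includes covariate $2l-1$ if $s_l=1$ and covariate $2l$ if $s_l=-1$, for each $l\in[L]$.

\begin{lemma}\label{lem:switch}
Suppose that the paired specifications have limiting residuals $e_{\bs s}=e_0+\sum_ls_ld_l$ with $0<\E e_{\bs s}^2\le C_0$, and that the $d_l^\perp$ are uncorrelated with variances at least $c_0/L$. Then $\alpha^*\ge1-(C\za^2/K)^{K/4}$, where $C$ depends only on $C_0/c_0$.
\end{lemma}

\begin{proof}
Let $(G_0,\ldots,G_L)$ be centered Gaussian with the covariance of $(e_0^\perp,d_1^\perp,\ldots,d_L^\perp)$. Then $\max_{\bs s}|\mn_{\bs s}|\ge C_0^{-1/2}\sum_{l\ge1}|G_l|$. The variables $G_1,\ldots,G_L$ are independent, with joint density at most $(L/c_0)^{L/2}$. The $\ell_1$ ball of radius $t$ in $\R^L$ has volume $(2t)^L/L!\le(6t/L)^L$. Take $t=C_0^{1/2}\za$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:class} (iii)}

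\textbf{Step 1: The outcome distributions.}
There are $y$ and $y'$ such that $\theta(\eta)=\psi(y,\eta)-\psi(y',\eta)$ is not constant, since otherwise \eqref{eq:canonical} would hold. Choose $\eta_a<\eta_b$ with $\theta(\eta_a)\ne\theta(\eta_b)$, and let $I=[\eta_a-1,\eta_b+1]$. By Condition~\ref{c:score}, there are $y_\pm$ with $\psi(y_-,\cdot)<0<\psi(y_+,\cdot)$ on $I$.

The \emph{root} of a distribution $Q$ is the zero of the decreasing function $\eta\mapsto\E_Q\psi(Y,\eta)$. By adjusting the masses at $y_\pm$, we obtain $Q_a$ and $Q_b$ with support exactly $\{y,y',y_-,y_+\}$ and roots $\eta_a$ and $\eta_b$. The root of a proper mixture of two distributions with different roots lies strictly between them.

\textbf{Step 2: One covariate.}
Let $X\sim\mathrm{Bernoulli}(1/2)$. Let $Y\sim Q_a$ if $X=0$ and $Y\sim Q_b$ if $X=1$. The adjusted residual $e_1$ equals $\psi(Y,\eta_a)$ or $\psi(Y,\eta_b)$ accordingly, and $\E(e_1\mid X)=0$. The unadjusted residual is $e_\emptyset=\psi(Y,\eta_*)$ for some $\eta_*\in I$.

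Suppose that $e_\emptyset^\perp=\lambda e_1$. Comparing $y$ with $y'$ at each value of $X$ gives $\theta(\eta_*)=\lambda\theta(\eta_a)=\lambda\theta(\eta_b)$, so $\lambda=0$. Then $\psi(y_+,\eta_*)=\psi(y_-,\eta_*)$, which is false. Theorem~\ref{thm:floor} (iii) gives $\alpha^*>\alpha$.

\textbf{Step 3: $K=2L$ covariates.}
Fix $\omega\in(0,1)$ small enough that $Q_0=(Q_a-\omega Q_b)/(1-\omega)$ is a distribution with the same support and a root in $(\eta_a-1,\eta_a)$. Divide the population into cells $0,\ldots,K$ with probabilities
\[
\pi_0=\frac{1-\omega}{1+\omega},\qquad\pi_j=\frac{\omega}{L(1+\omega)},\quad j\in[K].
\]
Let $X_j$ indicate cell $j\in[K]$. Let $Y\sim Q_0$ in cell $0$ and $Y\sim Q_b$ in the other cells.

A paired specification fits each included cell separately, with limit $\eta_b$. It pools the other cells, whose mixture is $(1-\omega)Q_0+\omega Q_b=Q_a$, with limit $\eta_a$. Hence $\E e_{\bs s}^2$ depends on neither $\bs s$ nor $L$, and
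\[
d_l=\tfrac12(X_{2l-1}-X_{2l})\{\psi(Y,\eta_b)-\psi(Y,\eta_a)\}.
\]
The expression in braces differs at $y$ and $y'$. So the $d_l^\perp$ have variance $c_0/L$ with $c_0>0$. They have disjoint supports, and Lemma~\ref{lem:switch} applies.

\textbf{Step 4: Arbitrary designs.}
In both examples the covariates are cell indicators, and cell $0$ has a different root from the other cells. Let $\bar Z_j$ be the treated proportion in cell $j$, and let
\[
\mathcal A_n=\Big\{\max_j|\bar Z_j-\bar Z_0|\le n^{-1/4}\Big\}.
\]
Replace the assignment by independent $\mathrm{Bernoulli}(r)$ draws whenever $\mathcal A_n$ fails. Since $\bar Z\to r$, the modified design is consistent. The left side of \eqref{eq:cond} is a function of the covariates and treatments that does not depend on the design. So \eqref{eq:cond} holds on $\mathcal A_n$ for the original design.

Now consider the specification that omits only $X_j$. Its limiting residual has mean zero in all cells except $j$ and $0$. The means $m_j$ and $m_0$ in those cells satisfy $\pi_jm_j+\pi_0m_0=0$ and $m_j\ne0$. Replacing fitted residuals by their limits, these by their cell means, and cell sizes by their expectations each changes the numerator of \eqref{eq:T} by $\Op(n^{1/2})$. The numerator is thus
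\[
n\pi_jm_j(\bar Z_j-\bar Z_0)+\Op(n^{1/2}).
\]
Off $\mathcal A_n$, one of these $K$ statistics has absolute value at least $n^{1/5}$, except on an event of probability $o(1)$. The overall rejection probability is therefore at least $\alpha^*-o(1)$.

All limiting predictors used lie in $I$. The residual second moments are at least the minimum of $\E_Q\psi(Y,\eta)^2$ over $\eta\in I$ and $Q\in\{Q_0,Q_a,Q_b\}$, which is positive. So these fits are $B_0$-regular with probability tending to one, for some $B_0$ free of $K$. \qed

\subsection{Proof of Theorem~\ref{thm:class} (ii)}

In this subsection only, $\phi^\perp$ denotes the residual from linear projection on $(1,\bs X)$, and $\alpha^*$ is defined accordingly. The proofs of Theorem~\ref{thm:floor} (iii) and Lemma~\ref{lem:switch} are unchanged. Our examples have $\E\bs X=\bs0$ and nonsingular $\cov(\bs X)$.

We use the argument of Li et al.\ (2018). Under the CRE, $S_n(\bs\phi^\perp)$ and $S_n(\bs X)$ converge jointly to independent Gaussian vectors. The Mahalanobis distance is $S_n(\bs X)^\top\cov(\bs X)^{-1}S_n(\bs X)+\op(1)$, and the acceptance probability has a positive limit. So ReM is consistent, and under ReM the statistics converge to $\bs\mn$ plus an independent vector. By Anderson's inequality, the limiting rejection probability is at least $\alpha^*$ for every $a$.

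Since $h$ is not affine, there is $b$ with $h''(b)\ne0$. For small $t>0$,
\[
\Delta=h(b+t)-2h(b)+h(b-t)\ne0,\qquad h(b-t)<h(b)-\Delta/2<h(b+t).
\]
Choose $y_\pm$ with $g(y_-)<h(b-t)$ and $g(y_+)>h(b+t)$. We take $Y\in\{y_-,y_+\}$ and specify its law through the conditional mean of $g(Y)$. Let $V$ be uniform on $\{-1,0,1\}$.

For $K=1$, let $X=V$ and $\E\{g(Y)\mid V\}=h(b+tV)$. The adjusted residual $e_1$ has conditional mean zero, and $e_\emptyset^\perp=e_1+\tfrac12\Delta(V^2-2/3)$. These are not proportional, so $\alpha^*>\alpha$.

For $K=2L$, let $J$ be uniform on $[K]$ and independent of $V$. Put
\[
X_j=V1(J=j),\qquad\E\{g(Y)\mid V,J\}=h(b+tV)-\tfrac12\Delta1(V=0).
\]
Every paired specification has limiting intercept $b$ and all slopes equal to $t$. Indeed, the resulting residual has conditional mean zero whenever an included covariate is nonzero, and both $g(Y)$ and its fitted value have mean $h(b)+\Delta/6$. Consequently,
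\[
d_l=-\tfrac12\{h(b+tX_{2l-1})-h(b+tX_{2l})\},\qquad d_l^\perp=-\tfrac14\Delta(X_{2l-1}^2-X_{2l}^2).
\]
The $d_l^\perp$ have disjoint supports and variance $\Delta^2/(12K)$, and $\E e_{\bs s}^2>0$ depends on neither $\bs s$ nor $L$. Lemma~\ref{lem:switch} applies. All limiting predictors lie in $[b-t,b+t]$, so $B_0$ is again free of $K$. \qed

\subsection{Proof of Proposition~\ref{prop:cox}}

Let the outcome consist of a follow-up time $t\in\{1,2\}$ and an event indicator $\delta\in\{0,1\}$. Breslow's fit maximizes
\[
\sum_i\sum_{j\le t_i}\big\{\delta_i1(t_i=j)(\nu_j+\bs\beta^\top\bs x_{i\mk})-\exp(\nu_j+\bs\beta^\top\bs x_{i\mk})\big\}.
\]
The martingale residual is $\delta-\Lambda(t)\exp(\bs\beta^\top\bs x_\mk)$, where $\Lambda(t)=\sum_{j\le t}e^{\nu_j}$. Let $Q_0$ and $Q_1$ have full support, with event hazards $1/4$ and $1/2$, respectively, at both times. In the examples below, the population objective is strictly concave and has a finite maximizer because all hazards are positive. Lemma~\ref{lem:expand} (i) thus applies.

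For $K=1$, let $X\sim\mathrm{Bernoulli}(1/2)$ and draw the outcome from $Q_X$. The adjusted residual $e_1=\delta-2^Xt/4$ has conditional mean zero. The unadjusted residual has the form $e_\emptyset=\delta-\Lambda_*(t)$. If $e_\emptyset-\lambda e_1$ were a function of $X$, varying $\delta$ would give $\lambda=1$. Varying $t$ would then give $\Lambda_*(2)-\Lambda_*(1)=2^X/4$ for both values of $X$, which is impossible. So $\alpha^*>\alpha$.

For $K=2L$, use cell indicators as before. Cell $0$ has probability $1/2$ and law $Q_0$, and each other cell has probability $1/(2K)$ and law $Q_1$. By symmetry and uniqueness, a paired specification has a common limiting slope $\beta$, and $(\Lambda,\beta)$ and $\E e_{\bs s}^2$ depend on neither $\bs s$ nor $L$. If $\beta=0$, each $e^{\nu_j}$ would be a pooled hazard below $1/2$. The residual would then have positive mean under $Q_1$, contradicting the score equation. Thus $\beta\ne0$, and Lemma~\ref{lem:switch} applies with $d_l=\tfrac12(X_{2l-1}-X_{2l})(1-e^\beta)\Lambda(t)$. \qed

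\section{Proofs for canonical models}\label{s:many}

\subsection{Proof of Theorem~\ref{thm:many} (i)}

Write $G_i(z)=g(Y_i(z))$ and $G_i=G_i(Z_i)$. These are uniformly bounded. Let $\mathcal F$ consist of the vectors $h(\bs\eta)$, where $\bs\eta$ lies in the span of $\bs1$ and the covariate columns and $\|\bs\eta\|_\infty\le B$. If several functions $h$ are allowed, take the union. Every statistic available to the analyst is $N(\bs f)/Q(\bs f)^{1/2}$ for some $\bs f\in\mathcal F$, where
\[
N(\bs f)=\sum_iW_i(G_i-f_i),\qquad Q(\bs f)=\sum_iW_i^2(G_i-f_i)^2.
\]
Regularity of the fit gives $Q(\bs f)\ge n\min(r,1-r)^2/B$.

\textbf{Step 1: All adjustments are balanced at once.}
The vectors $\bs\eta$ form a ball in a normed space of dimension at most $K+1$, and $h$ is Lipschitz on $[-B,B]$. So $\mathcal F$ has a $1/n$-net $\mathcal F_0\subseteq\mathcal F$ in the sup norm with $\log|\mathcal F_0|\le\ell_n=CK\log n$.

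Each $\bs f\in\mathcal F$ is within $\rho_{k_n}(B)$, in the sup norm, of a uniformly bounded vector in $\mathcal V$. Lemma~\ref{lem:design} gives
\[
\|(\bs I-\bs H)\bs f\|\le n^{1/2}\gamma_n,\qquad\gamma_n=Cn^{-3/16}+\rho_{k_n}(B).
\]
The assumptions imply $\gamma_n^2\ell_n\to0$ and $\delta_n\ell_n\to0$. Apply Hoeffding's inequality to the first term of \eqref{eq:rep}, Bernstein's inequality to the second, and a union bound over $\mathcal F_0$. This yields
\begin{equation}\label{eq:unif}
\sup_{\bs f\in\mathcal F}|\bs W^\top\bs f|=\Op\{(n\gamma_n^2\ell_n)^{1/2}+(n\delta_n\ell_n)^{1/2}+\ell_n\}=\op(n^{1/2}).
\end{equation}

\textbf{Step 2: The numerators.}
Put $G_i^*=(1-r)G_i(1)+rG_i(0)$ and $\tau_i=G_i(1)-G_i(0)$. Checking the two values of $Z_i$ shows that
\begin{equation}\label{eq:id}
W_i(G_i-f_i)=W_i(G_i^*-f_i)+r(1-r)\tau_i.
\end{equation}
Under $\HN$ we have $\sum_i\tau_i=0$. Let $\bs u=(\bs I-\bs H)\bs G^*$. By \eqref{eq:rep} and \eqref{eq:unif},
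\[
N(\bs f)=\bs\varepsilon^\top\bs u+\op(n^{1/2})\quad\text{uniformly in }\bs f\in\mathcal F.
\]
The variance $\sigma_n^2=r(1-r)\|\bs u\|^2/n$ of $n^{-1/2}\bs\varepsilon^\top\bs u$ is bounded. By Lemma~\ref{lem:design} (i), $\|\bs u\|_\infty\le Cn^{5/16}=o(n^{1/2})$.

\textbf{Step 3: The denominators.}
Replacing each $Z_i$ by $Z_i^0$ changes $Q(\bs f)$ by $\Op(n\delta_n)$, uniformly in $\bs f$. The result is a sum of independent bounded terms, whose mean is at least $r(1-r)\|\bs G^*-\bs f\|^2$ by \eqref{eq:id}. By Hoeffding's inequality and the net, it deviates from its mean by $\Op\{(n\ell_n)^{1/2}\}=\op(n)$, uniformly. Moreover,
\[
\|\bs G^*-\bs f\|\ge\|(\bs I-\bs H)(\bs G^*-\bs f)\|\ge\|\bs u\|-n^{1/2}\gamma_n.
\]
Therefore $\inf_{\bs f}Q(\bs f)/n\ge\sigma_n^2-\op(1)$.

It suffices to consider subsequences along which $\sigma_n\to\sigma$. If $\sigma=0$, all regular statistics tend to zero uniformly in probability. If $\sigma>0$, their largest absolute value is at most $|\bs\varepsilon^\top\bs u|/(n^{1/2}\sigma_n)+\op(1)$. By Lindeberg's theorem, this bound converges in distribution to the absolute value of a standard Gaussian variable. \qed

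\begin{proof}[Proof of Theorem~\ref{thm:class} (i)]
For fixed $K$, the bound $\binom{K+k}{k}\le(k+1)^K$ gives $k_n\ge n^{1/(8K)}-2$. Jackson's theorem verifies the assumption of Theorem~\ref{thm:many} (i).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:many} (ii)}

We hide a randomly chosen interaction of order $k$ in each of many blocks. There are too many such interactions for one assignment to balance. A related use of nearly orthogonal ridge functions appears in the random-feature lower bounds of Yehudai and Shamir (2019).

For independent random signs $s_1,\ldots,s_k$, define
\begin{equation}\label{eq:ck}
c_k(b,t)=\E\Big\{s_1\cdots s_k\,h\Big(b+t\sum_{u=1}^ks_u\Big)\Big\}=2^{-k}\sum_{j=0}^k(-1)^j\binom kjh\{b+(k-2j)t\}.
\end{equation}
By Whitney's inequality, we can choose $b$ and $t$ with $|b|+k|t|\le A$ such that $c_k=c_k(b,t)$ satisfies $|c_k|\ge2^{-k}\rho_k(A)/6$.

Let $L=\lfloor K^{1/2}\rfloor-1$ and $N=\lfloor n/(L+1)\rfloor$. Since $\rho_k(A)$ is bounded, the assumption implies $K^{1/4}4^{-k}\to\infty$. So eventually $k\le\log K$, and hence $(\log K)^2\ge48\log n$. For large $n$ it follows that
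\begin{equation}\label{eq:sizes}
(\log n)^3\le L\le n^{1/16},\qquad L2^{-k}\to\infty,\qquad L^{-k/4}\le K^{-k/12}\le n^{-4}.
\end{equation}

\textbf{Step 1: The covariates.}
There is a matrix $\bs\Xi\in\{-1,1\}^{N\times L}$ such that
\begin{equation}\label{eq:xi}
\Big|\frac1L\sum_{j=1}^L\prod_{i\in I}\Xi_{ij}\Big|\le L^{-1/4}\quad(I\subseteq[N],\ 1\le|I|\le4),\qquad(\bs1,\bs\Xi)^\top(\bs1,\bs\Xi)\succeq\frac N2\bs I.
\end{equation}
Indeed, for independent random signs, the first property fails with probability at most $8n^4\exp(-L^{1/2}/2)$. The second holds if all off-diagonal entries are at most $N/(2L)$ in absolute value, which fails with probability at most $2(L+1)^2\exp\{-N/(8L^2)\}$. Both bounds tend to zero.

Form blocks $1,\ldots,L$ of size $N$, and put the remaining $N_0\ge N$ units in block $0$. For each $l\in[L]$, create the indicator of block $l$ and $L$ sign covariates, which equal $\bs\Xi$ on that block and zero elsewhere. This gives $L(L+1)\le K$ covariates. Set any others to zero.

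\textbf{Step 2: The outcomes.}
Independently for each block $l\in[L]$, draw $j_1,\ldots,j_k$ uniformly from $[L]$ with replacement, and draw independent random signs $s_1,\ldots,s_k$. Index the units of the block by the rows of $\bs\Xi$ and put
\[
\eta_i=b+t\sum_{u=1}^ks_u\Xi_{ij_u}\in[-A,A].
\]
In block $0$ put $\eta_i=A+1$. Let $\mu_i=h(\eta_i)$, with block means $\bar\mu_l$. Choose $y_\pm$ with $g(y_-)<h(-A)$ and $g(y_+)>h(A+1)$.

We round the $\mu_i$ by linear algebra, as in Beck and Fiala (1981). In block $l\ge1$, take an extreme point of the nonempty polytope
\[
\{\bs G\in[g(y_-),g(y_+)]^N:(\bs1,\bs\Xi)^\top(\bs G-\bs\mu)=\bs0\}.
\]
At most $L+1$ of its coordinates are not endpoints. Move them to endpoints. This defines outcomes $Y_i\in\{y_-,y_+\}$ with $G_i=g(Y_i)$ and $\|(\bs1,\bs\Xi)^\top(\bs G-\bs\mu)\|_\infty\le CL$. Do the same in block $0$ with the constant column alone. Set $Y_i(1)=Y_i(0)=Y_i$.

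\textbf{Step 3: The fits.}
The analyst uses two kinds of specification. The first includes all block indicators and the sign covariates of the blocks in some $\mathcal L\subseteq[L]$. The second includes all indicators but that of one block $l$, and no sign covariates; it pools blocks $l$ and $0$. Define the ideal fitted value $f_i$ to be $\mu_i$ in the blocks of $\mathcal L$, and the mean of $\bs\mu$ over the block or pooled pair otherwise.

We claim that $\max_i|h(\hat\eta_i)-f_i|\le CL^2/N$. The fit separates over blocks, and the claim is immediate where it is a mean. In a block of $\mathcal L$, consider the concave log-likelihood near the coefficient vector that produces $(\eta_i)$. Its gradient there has norm at most $CL^{3/2}$. Within distance $(L+1)^{-1/2}$, the predictors move by at most one, so by \eqref{eq:xi} the Hessian is at most $-cN\bs I$. Since $L^2/N\to0$, the maximizer exists within distance $CL^{3/2}/N$. This proves the claim.

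All fitted values are thus within $o(1)$ of $[h(-A),h(A+1)]$, so all residuals are bounded and bounded away from zero. These fits are $B_0$-regular, and the denominators in \eqref{eq:T} are at most $Cn^{1/2}$. Each numerator differs from the ideal numerator $\sum_iW_i(G_i-f_i)$ by at most $CnL^2/N=O(L^3)=o(n^{1/2})$.

\textbf{Step 4: Every assignment can be hacked.}
Let $\varrho=\min(r,1-r)/4$ and fix any assignment with $|\bar Z-r|\le\varrho$. Write $\bar Z_l$ for the treated proportion in block $l$.

Suppose first that $|\bar Z_l-\bar Z_0|>\varrho$ for some $l$. The ideal numerators for $\mathcal L=\emptyset$ and for the fit pooling $l$ with $0$ differ in absolute value by
\[
\frac{NN_0}{N+N_0}|\bar Z_l-\bar Z_0|\,|\bar\mu_l-\bar\mu_0|\ge\frac N2\varrho\{h(A+1)-h(A)\}.
\]
Since $N/n^{1/2}\to\infty$, one of the two statistics diverges.

Otherwise every $\bar Z_l$ lies in $[\varrho,1-\varrho]$. In block $l\geq 1$, put $\tilde z_i=Z_i-\bar Z_l$, so that $\|\tilde{\bs z}\|^2\ge N\varrho/2$. Adding $l$ to $\mathcal L$ lowers the ideal numerator by $\Gamma_l=\sum_i\tilde z_i\mu_i$, the sum being over the block. Take $\mathcal L=\{l:\Gamma_l>0\}$ and its complement. One of the two ideal numerators has absolute value at least $\frac12\sum_l|\Gamma_l|$.

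To bound $|\Gamma_l|$ from below, let $\chi_i=\prod_u\Xi_{ij_u}$ and $R=\sum_i\tilde z_i\chi_i$. By \eqref{eq:sizes} and \eqref{eq:xi}, $|\E\prod_{i\in I}\chi_i|\le n^{-4}$ whenever $1\le|I|\le4$. The second and fourth moments of $R$ therefore differ by at most one from their values under independent signs:
\[
\E R^2\ge\|\tilde{\bs z}\|^2-1,\qquad\E R^4\le3\|\tilde{\bs z}\|^4+1.
\]
The Paley--Zygmund inequality gives $\Prob(|R|\ge\|\tilde{\bs z}\|/2)\ge1/13$ for large $n$. By \eqref{eq:ck},
\[
\E(s_1\cdots s_k\Gamma_l\mid j_1,\ldots,j_k)=c_kR,
\]
so at least one of the $2^k$ sign vectors has $|\Gamma_l|\ge|c_kR|$. Hence
\[
\Prob(|\Gamma_l|\ge c|c_k|N^{1/2})\ge2^{-k}/13.
\]
The blocks are independent and $L2^{-k}\to\infty$. With probability tending to one, this event occurs in at least $L2^{-k}/26$ blocks. In that case,
\[
n^{-1/2}\sum_l|\Gamma_l|\ge cL2^{-k}|c_k|(N/n)^{1/2}\ge cK^{1/4}4^{-k}\rho_k(A)\to\infty.
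\]

These bounds are uniform over assignments with $|\bar Z-r|\le\varrho$, and any design produces such an assignment with probability tending to one. The outcomes were drawn independently of the assignment. So the rejection probability averaged over outcomes tends to one, and for each $n$ some fixed outcome vector attains at least this average. \qed

\subsection{Proof of Corollary~\ref{cor:rates}}

The functional in \eqref{eq:ck} of order $j$ vanishes on polynomials of degree below $j$. Therefore $\rho_k(1)\ge|c_j(0,1/j)|$ for all $j>k$.

For Poisson regression, $c_j(0,1/j)=\sinh^j(1/j)\ge j^{-j}$, and Taylor's theorem gives $\rho_k(B)\le e^BB^{k+1}/(k+1)!$. So $\log\{1/\rho_k(B)\}\sim k\log k$ for every $B\ge1$.

For logistic regression, $h(\eta)=\frac12+\int_0^\infty\sin(\eta v)/\sinh(\pi v)\,dv$. For odd $j$, substitution in \eqref{eq:ck} gives
\[
|c_j(0,1/j)|=\Big|\int_0^\infty\frac{\sin^j(v/j)}{\sinh(\pi v)}\,dv\Big|.
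\]
Pair each positive half-period of the sine with the next one. Shifting $v$ by $\pi j$ at least doubles $\sinh(\pi v)$, so each pair contributes at least half of its positive part. Keeping only $j\le v\le2j$ gives $|c_j(0,1/j)|\ge(\sin1)^je^{-2\pi j}\ge e^{-7j}$. Thus $\rho_k(1)\ge e^{-7(k+2)}$. With Bernstein's theorem, $\log\{1/\rho_k(B)\}$ is of exact order $k$ for every $B\ge1$.

In both models, if $k\sim\lambda\log n/\kappa_n$ for a fixed $\lambda>0$, then for large $n$
\[
c_1\lambda\kappa_n\le\log\{1/\rho_k(B)\},\qquad\log\{4^k/\rho_k(1)\}\le C_1\lambda\kappa_n,
\]
where $c_1$ and $C_1$ do not depend on $\lambda$. Since $\binom{K+k}{k}\le(K+1)^k$, we have $k_n\ge\lfloor\log n/\{8\log(K+1)\}\rfloor$. If $\log K\le c\kappa_n$, the first inequality with $\lambda=1/(9c)$ verifies Theorem~\ref{thm:many} (i) for small $c$. If $K=\lceil\exp(C\kappa_n)\rceil$, the second with $\lambda=48/C$ verifies Theorem~\ref{thm:many} (ii) for large $C$, with $A=1$. Larger $K$ follows by appending zero columns.

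Finally, if $h$ is a polynomial of degree $d$, then $\rho_{k_n}(B)=0$ whenever $K+1\le n^{1/(8d)}$, and Theorem~\ref{thm:many} (i) applies. Suppose that $h$ is not a polynomial and $K=\lfloor n^c\rfloor$. We may take $c<1/8$. The degree $k$ in Theorem~\ref{thm:many} (ii) is then bounded by some $k_0$. There is $A$ with $\rho_{k_0}(A)>0$, since otherwise $h$ would be a polynomial of degree at most $k_0$ on $\R$. So Theorem~\ref{thm:many} (ii) applies. \qed

\end{document}
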